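# Entanglement Coordination Beyond the Cascade: The Networks for Which Entropies Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the simulation of many copies of a pure multipartite state in a network of noiseless links, with limited qubit and bit rates on every link and limited entanglement between adjacent nodes. Nator and Pereg found the optimal rates for a three-node cascade. We determine the capacity region of every network in which (1) each cycle contains at least four nodes with no outgoing link along that cycle, and (2) each two-way edge ends at a leaf. This class includes all trees of one-way links, in any orientation, and many networks with cycles. The region is given by finitely many linear conditions on the rates and the marginal entropies of one copy of the state. Outside the region, the fidelity decays exponentially. The class cannot be enlarged: in every other network, there are two pure states with the same marginal entropies and different capacity regions.

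## I. Introduction

In quantum coordination, the nodes of a network use limited communication and entanglement to produce many copies of a prescribed joint state [1], [2]. The capacity region is the set of rates at which this can be done with vanishing error. In the basic pure-state settings, the region is described by von Neumann entropies of the desired state. We ask for which networks this remains true.

*Two-node coordination.* Suppose that Alice holds the parts $A$ and $B$ of a pure state $|\omega_{RAB}\rangle$. She can move $B$ to Bob if and only if the qubit rate $Q$ and the entanglement rate $E$ satisfy $2Q\ge I(B;R)$ and $Q+E\ge H(B)$ [3]–[5]. This task is called state splitting. Exact strong converse exponents have recently been obtained for the related task of state merging [6].

*Cascade coordination.* Nator and Pereg [1, Theorem 1] added a third node, Charlie, who receives qubits from Bob. For a pure state $|\omega_{RABC}\rangle$, they obtained the region

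$$
2Q_1\ge I(BC;R),\quad Q_1+E_1\ge H(BC),\quad 2Q_2\ge I(C;RA),\quad Q_2+E_2\ge H(C),
\tag{1}
$$

with a weak converse. They also solved a broadcast and a multiple-access network, and formulated the problem for general networks.

Four other lines of work are close to ours.

1. **Splitting among several receivers.** For one sender connected directly to its receivers, with free entanglement, the rates are governed by multipartite mutual informations. See Cheng, Gao and Berta [7], and also George and Cheng [8]. Time sharing between the corner points of such regions goes back to [9], [10].
2. **Trees with free classical communication.** Yamasaki, Soeda and Murao [11], and Yamasaki and Murao [12], determined entanglement costs of distributing pure states over trees when classical messages are unlimited.
3. **Networks without communication.** Kraft et al. [13] studied the states that three independent bipartite sources can generate. The quantum Finner inequality [14] restricts such networks, and the fidelity with many GHZ states decays exponentially [15].
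4. **Factorization theorems.** The structure of quantum Markov chains [16] has been used to factorize Markov networks on triangle-free graphs [17] and to describe states built from bipartite pieces [18]. Analogous questions for unitary channels are studied as causal decompositions [19], [20].

*General networks.* We allow any graph, interactive protocols, and three limited resources: qubits, bits, and entanglement between adjacent nodes. The desired state is pure, and the nodes have no side information. We call a network *admissible* if it satisfies the two conditions in the abstract. Our results are as follows.

- For every admissible network, we give a single-letter capacity region and an exponential strong converse (Theorem 1). The region (1) is the special case of a directed path.
- For every other network, the region is not a function of the marginal entropies (Theorem 2).

On a tree, the direct part combines known protocols. With cycles, it is not even clear which states can be produced, or what a node should send. We prove that two families of entropy equalities force the state to factorize into one isometry per node. We then show that a state which violates an equality can only be simulated with exponentially small fidelity, whatever the rates. These two steps and the classification are, to our knowledge, new.

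Section II presents the model and the results. Section III proves the factorization. Sections IV, V and VI contain the analysis for admissible networks, trees, and all other networks, respectively.

## II. Model Definitions and Results

All systems have finite dimension, and logarithms are to base 2. Inside an entropy, a set of nodes stands for the joint system of those nodes. We write

$$
I(B_1:\cdots:B_k)=\sum_i H(B_i)-H(B_1\cdots B_k).
$$

### A. General network

A *network* is a finite simple graph with node set $V$. Each edge $\{u,v\}$ carries one or both of the *links* $u\to v$ and $v\to u$, and is called one-way or two-way accordingly. A rate tuple $\mathbf r$ assigns a qubit rate $Q_{uv}$ and a bit rate $R_{uv}$ to each link, and an entanglement rate $E_{uv}=E_{vu}$ to each edge. Absent links have rate zero.

The desired state is a pure state $|\omega\rangle$ on $\bigotimes_{v\in V}A_v$. Relay nodes are included by taking $\dim A_v=1$.

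**Definition 1.** A coordination code of blocklength $n$ and rates $\mathbf r$ consists of the following.

1. A pure state of Schmidt rank at most $2^{nE_{uv}}$ on each edge, independent across the edges.
2. A finite schedule of steps. In each step, a node applies a channel to its registers and sends a quantum or classical register over one of its links. The registers sent over $u\to v$ have total dimension at most $2^{nQ_{uv}}$ (quantum) and $2^{nR_{uv}}$ (classical).
3. A final channel at each node $v$, with output $A_v^n$.

We denote the joint output by $\widehat\rho$ and its fidelity by $F=\langle\omega^{\otimes n}|\widehat\rho|\omega^{\otimes n}\rangle$.

**Definition 2.** A tuple $\mathbf r$ is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, some code with every rate increased by $\delta$ satisfies $\|\widehat\rho-\omega^{\otimes n}\|_1\le\varepsilon$. The capacity region is the set of achievable tuples.

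### B. Admissible networks

A node on a cycle is a *sink of that cycle* if it has no link to either of its two neighbors on the cycle.

**Definition 3.** A network is *admissible* if every cycle has at least four sinks and every two-way edge has an endpoint that is a leaf.

On a two-way edge of an admissible network, we call the link that leaves the leaf a *feedback link*. If both endpoints are leaves, we choose either link. All other links are *forward links*, and they form a directed acyclic graph. Parents, children, ancestors and descendants refer to this graph. Every node is its own ancestor and descendant. Define

$$
D_v=\{\text{descendants of }v\},\qquad C_v=\{\text{nodes that have a common ancestor with }v\},
$$

$$
P_v=C_v\setminus D_v,\qquad N_v=V\setminus C_v,\qquad W_{uv}=C_u\setminus D_v\quad\text{for a forward link }u\to v .
$$

**Theorem 1.** *Consider an admissible network and a pure state $\omega$. A rate tuple is achievable if and only if*

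$$
I(D_v;N_v)_\omega=\sum_{c\text{ child of }v}I(D_c;N_v)_\omega \tag{2}
$$

$$
I(W_{uv};P_v\setminus W_{uv}\mid D_v)_\omega=0 \tag{3}
$$

$$
\sum_{v\in\mathcal S}(2Q_{uv}+R_{uv})\ \ge\ H(P_u)_\omega+\sum_{v\in\mathcal S}H(D_v)_\omega-H\Big(P_u\cup\bigcup_{v\in\mathcal S}D_v\Big)_\omega \tag{4}
$$

$$
Q_{uv}+Q_{vu}+E_{uv}\ \ge\ \tfrac12 I(W_{uv};D_v)_\omega . \tag{5}
$$

*Here (2) ranges over all nodes $v$, (3) and (5) over all forward links $u\to v$, and (4) over all nodes $u$ and all sets $\mathcal S$ of children of $u$.*

*If any of these conditions fails, there is $\gamma>0$ such that every code with these rates, of any blocklength $n$, has $F\le2^{-\gamma n}$. If (2) or (3) fails, $\gamma$ can be chosen independently of the rates.*

The proof is given in Sections III and IV.

**Remark 1.** Conditions (2) and (3) decide whether $\omega$ can be produced at all. Condition (4) is a shared communication budget for the links that leave a node. Condition (5) is an entanglement budget for a single edge. The direct part needs only EPR pairs as pre-shared states.

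**Example 1 (Ring).** Take senders $s_1,\dots,s_m$ and receivers $t_1,\dots,t_m$, with links $s_j\to t_j$ and $s_j\to t_{j+1}$, where the indices are cyclic. This network is admissible exactly when $m\ge4$. In that case, for a state that satisfies (2) and (3), the two links of $s_j$ must together carry $2Q+R\ge I(t_j;t_{j+1})$. The edges to $t_j$ and $t_{j+1}$ need $Q+E\ge\frac12I(t_j;s_jt_{j+1})$ and $Q+E\ge\frac12I(t_{j+1};s_jt_j)$, respectively. There are no other constraints.

### C. Trees and cascades

For adjacent nodes $v,w$ of a tree, let $B_{vw}$ be the component that contains $w$ after the edge $\{v,w\}$ is removed.

**Corollary 1.** *Consider a tree in which every two-way edge ends at a leaf, and a pure state $\omega$. A rate tuple is achievable if and only if*

$$
\sum_{w\in\mathcal S}(2Q_{vw}+R_{vw})\ge \sum_{w\in \mathcal S}H(B_{vw})_\omega-H\Big(\bigcup_{w\in\mathcal S}B_{vw}\Big)_\omega \tag{6}
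$$

*for every node $v$ and every set $\mathcal S$ of its neighbors, and*

$$
Q_{vw}+Q_{wv}+E_{vw}\ge H(B_{vw})_\omega \tag{7}
$$

*for every edge. Outside this region, the fidelity decays exponentially.*

**Corollary 2.** *Consider the cascade $1\to2\to\cdots\to L$ and a pure state $\omega_{A_0A_1\cdots A_L}$. Here $A_0$ is a passive reference, whose purification is initially held by Node 1. The capacity region is given by*

$$
2Q_{j,j+1}+R_{j,j+1}\ge I(A_{j+1}\cdots A_L;A_0\cdots A_{j-1})_\omega,\qquad Q_{j,j+1}+E_{j,j+1}\ge H(A_{j+1}\cdots A_L)_\omega
$$

*for $1\le j<L$, with an exponential strong converse.*

Both corollaries are proved in Section V. For $L=3$ and no classical communication, Corollary 2 gives (1). Corollary 1 also contains the multiple-access theorem of [1], including its requirement that the two senders' outputs be uncorrelated.

### D. All other networks

**Theorem 2.** *In every network that is not admissible, there are pure states $\omega$ and $\omega'$ with $H(\mathcal S)_\omega=H(\mathcal S)_{\omega'}$ for all $\mathcal S\subseteq V$, and a tuple of positive rates that is achievable for $\omega$ but not for $\omega'$.*

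The proof is given in Section VI. Together, Theorems 1 and 2 show that marginal entropies determine the capacity region of every pure state if and only if the network is admissible.

## III. Network States

Throughout this section the network is admissible, and "link" means forward link. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the links that enter and leave $v$. Let $\partial D$ be the set of links that enter a set $D$ from outside.

**Definition 4.** A pure state is a *network state* if there are link systems $X_e$ and isometries

$$
U_v:X_{\mathrm{in}(v)}\to A_v\,X_{\mathrm{out}(v)}
$$

whose composition, in topological order, produces the state. For a node without parents, $U_v$ is a unit vector.

We will show that (2) and (3) characterize the network states.

### A. Purifications

The symbol $\cong$ denotes equality up to isometries on the supports of the individual systems. If $\psi_{XYZ}$ is pure and $I(X;Y)=0$, uniqueness of purifications gives

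$$
Z\cong\bar XZ',\qquad \psi\cong\phi_{X\bar X}\otimes\psi'_{YZ'},
$$

with both factors pure. We then say that $X$ is *purified by* $Z$. This is equivalent to $I(X;Z)=2H(X)$, so it depends only on $\psi_{XZ}$. If several systems are purified by disjoint systems, the pure pairs can be split off one after another.

**Lemma 1.** *Let $\psi_{KWYZ}$ be pure, with $I(K;Z)=0$ and $I(W;Y|K)=0$. Then $K\cong K_1K_2$, where $K_1$ is purified by $W$ and $K_2$ is purified by $Y$.*

*Proof.* By the structure theorem of Hayden, Jozsa, Petz and Winter [16], the condition $I(W;Y|K)=0$ implies that the support of $\psi_K$ decomposes as $\bigoplus_jK_1^j\otimes K_2^j$, with

$$
\psi_{WKY}=\bigoplus_jp_j\,\rho^j_{WK_1^j}\otimes\rho^j_{K_2^jY},\qquad p_j>0 .
$$

Let $\Pi_j$ project onto the $j$th summand. The off-diagonal blocks of $\psi_{WKY}$ vanish, so the $Z$-marginals of the vectors $\Pi_j|\psi\rangle$ have mutually orthogonal supports. Since $I(K;Z)=0$, each of these marginals is proportional to $\psi_Z$. Hence there is only one summand.

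Now $Z$ purifies a product state, so $\psi\cong\psi^1_{WK_1Z_1}\otimes\psi^2_{YK_2Z_2}$. The claim follows from $I(K_1;Z_1)=I(K_2;Z_2)=0$. ∎

### B. Consequences of admissibility

**Lemma 2.** *For every node $v$, the following hold.*

*(a) For $e\in\mathrm{in}(v)$, the sets $W_e$ and $D_v$ have no common ancestor once $e$ is deleted.*

*(b) The sets $D_c$, for the children $c$ of $v$, are pairwise disjoint.*

*(c) The sets $W_f$, for $f\in\partial D_v$, are disjoint from each other and from $D_v$.*

*(d) For distinct $e,e'\in\mathrm{in}(v)$, the sets $W_e$ and $W_{e'}$ have no common ancestor.*

*Proof.* A directed path that ends outside $D_v$ never visits $D_v$, so it uses no link of $\partial D_v$. We use this repeatedly.

Fix $e=(u\to v)$. Let $\uparrow$ and $\downarrow$ denote taking ancestors and descendants in the graph with $e$ deleted. Then $W_e\subseteq{\downarrow\uparrow}u$. Put $\widehat W_e={\downarrow\uparrow\downarrow}v$. We claim:

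$$
W_e\text{ and }\widehat W_e\text{ have no common ancestor once }e\text{ is deleted.} \tag{8}
$$

Otherwise there is a walk from $v$ to $u$ that avoids $e$ and consists of seven runs, some possibly empty. The runs go alternately along and against the links, starting and ending along them. Erasing loops leaves a path with at most three runs against the links. Together with $e$, this path forms a cycle. Every sink of the cycle begins one of those runs, so there are at most three sinks, a contradiction.

Part (a) follows from (8), since $D_v\subseteq\widehat W_e$. Part (d) follows since $W_{e'}\subseteq{\downarrow\uparrow}v\subseteq\widehat W_e$, and paths into $W_e$ or $W_{e'}$ avoid $e$.

For (b), suppose that $z\in D_c\cap D_{c'}$ with $c\ne c'$. Then $v\in W_{vc}$ reaches $z\in D_c$ through $c'$, which contradicts (a).

For (c), let $f\in\partial D_v$. The node $v$ is an ancestor of the head of $f$, so $D_v\subseteq\widehat W_f$. By (8), $W_f\cap D_v=\emptyset$. Now suppose that $z\in W_f\cap W_g$ for another link $g\in\partial D_v$. A common ancestor of $z$ and the tail of $g$ reaches $z\in W_f$. It also reaches the head of $g$, which lies in $\widehat W_f$. Neither path uses $f$, which contradicts (8). ∎

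Let $c_1,\dots,c_m$ be the children of $v$, and put

$$
O_i=\partial D_{c_i}\setminus\{v\to c_i\},\qquad Y_i=\bigcup_{f\in O_i}W_f .
$$

Directly from the definitions, $P_v$ is the union of the sets $W_e$ over $e\in\mathrm{in}(v)$. Lemma 2 therefore gives the disjoint unions

$$
\partial D_v=\mathrm{in}(v)\sqcup O_1\sqcup\dots\sqcup O_m,\qquad
P_v=\bigsqcup_{e\in\mathrm{in}(v)}W_e,\qquad
N_v=Y_1\sqcup\dots\sqcup Y_m\sqcup Z_v ,
$$

where the last equality defines $Z_v$.

### C. Decomposition of a network state

Let $\psi$ be a network state. Two collections of registers are uncorrelated whenever the nodes that emit them have no common ancestor. Indeed, the two ancestor sets are disjoint and no link enters either of them.

Apply only the isometries of the nodes outside $D_v$, and let $f\in\partial D_v$ have tail $x$. By Lemma 2(c), every register other than $X_f$ and the outputs of $W_f$ is emitted by a node outside $D_v\cup W_f$. This union contains $C_x$. Hence $X_f$ is purified by $W_f$. The sets $W_f$ are disjoint, so

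$$
\psi\cong\bigotimes_{f\in\partial D_v}\phi^f_{X_f\bar X_f}\otimes\psi',\qquad D_v\cong X_{\partial D_v},\quad W_f\cong\bar X_fW_f' . \tag{9}
$$

Here $\psi'$ is a pure state of $Z_v$ and the systems $W'_f$.

The isometry from $X_{\partial D_v}$ to $D_v$ consists of $U_v$, followed by separate isometries from $X_{vc_i}X_{O_i}$ to $D_{c_i}$. Thus, up to isometries on the blocks $P_v$, $\{v\}$, $D_{c_i}$, $Y_i$ and $Z_v$,

$$
\psi\cong\tau^v\otimes\bigotimes_{i=1}^m\Big(\bigotimes_{f\in O_i}\phi^f\Big)\otimes\psi',\qquad |\tau^v\rangle=U_v\bigotimes_{e\in\mathrm{in}(v)}|\phi^e\rangle . \tag{10}
$$

The factor $\tau^v$ meets only $P_v$ and $D_v$. The $i$th middle factor meets only $D_{c_i}$ and $Y_i$. The factor $\psi'$ meets only $P_v$ and $N_v$.

Two identities follow. By (9), the right-hand side of (5) is

$$
\tfrac12I(W_{uv};D_v)=H(X_{uv}). \tag{11}
$$

By (10) at the node $u$, the right-hand side of (4) is

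$$
g_u(\mathcal S):=H(\bar X_{\mathrm{in}(u)})+\sum_{v\in\mathcal S}H(X_{uv})-H\big(\bar X_{\mathrm{in}(u)}\,(X_{uv})_{v\in\mathcal S}\big), \tag{12}
$$

evaluated on $\tau^u$.

We say that a triple $(S,T\,|\,K)$ *splits* in a state if an identification $K\cong K_1K_2$ turns the marginal on $SKT$ into $\rho_{SK_1}\otimes\rho_{K_2T}$. A triple that splits has $I(S;T|K)=0$.

**Lemma 3.** *In every network state, the following triples split, for all $v$, all $i$, and all $e\in\mathrm{in}(v)$:*

$$
\begin{gathered}
(D_v,Z_v\,|\,\emptyset),\qquad (D_v\setminus D_{c_i},Y_i\,|\,D_{c_i}Z_vY_{<i}),\qquad (D_{c_i},Z_vY_{<i}\,|\,\emptyset),\\
(D_{c_i},Y_{>i}\,|\,Z_vY_{\le i}),\qquad (W_e,P_v\setminus W_e\,|\,D_v).
\end{gathered}\tag{13}
$$

*Moreover, any state in which all these triples have zero conditional mutual information satisfies (2) and (3).*

*Proof.* For each of the first four triples, no factor in (10) meets both $S$ and $T$. Hence the triple splits. For the last triple, use (9) and the fact that $W_e$ and $P_v\setminus W_e$ are uncorrelated, by Lemma 2(d).

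The last triple gives (3). For (2), the chain rule and the first two triples give

$$
I(D_v;N_v)=\sum_iI(D_v;Y_i|Z_vY_{<i})=\sum_iI(D_{c_i};Y_i|Z_vY_{<i}).
$$

By the third and fourth triples, the $i$th term equals $I(D_{c_i};N_v)$. ∎

### D. Factorization

**Proposition 1.** *In an admissible network, a pure state $\omega$ is a network state if and only if it satisfies (2) and (3).*

*Proof.* Necessity is Lemma 3. For sufficiency, we treat the nodes in reverse topological order, constructing $U_v$ and the systems $X_{\mathrm{in}(v)}$ at each step. For a set $D$ of treated nodes that is closed under descendants, let $U_D$ be the composition of its isometries. We maintain two properties.

(i) If $D$ is the set of all treated nodes, then $|\omega\rangle=U_D|\omega^D\rangle$ for a pure state $\omega^D$ of $A_{V\setminus D}X_{\partial D}$.

The same then holds for every $D'\subseteq D$ that is closed under descendants. The state $\omega^{D'}$ is obtained from $\omega^D$ by applying the isometries of $D\setminus D'$.

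(ii) For every treated node $w$ and every $f\in\partial D_w$, the system $X_f$ is purified by $W_f$ in $\omega^{D_w}$.

Let $v$ be the next node. Put

$$
D^-=D_v\setminus\{v\},\qquad O=\bigcup_iO_i,\qquad K=A_vX_{\mathrm{out}(v)} .
$$

*Step 1: removing the links that bypass $v$.* For $f\in O_i$, the set $W_f$ is disjoint from $D_v$. So the marginal on $X_fW_f$ is the same in $\omega^{D^-}$ and in $\omega^{D_{c_i}}$. By (ii) and Lemma 2(c),

$$
\omega^{D^-}\cong\bigotimes_{f\in O}\phi^f_{X_f\bar X_f}\otimes\eta_{KP_vN'},\qquad N_v\cong\bar X_ON',\quad D_v\cong KX_O ,
$$

where $\eta$ is pure. Therefore

$$
I(D_v;N_v)=2\sum_{f\in O}H(X_f)+I(K;N')_\eta .
$$

In $\omega^{D_{c_i}}$, the system $X_{vc_i}$ is purified by $W_{vc_i}\subseteq C_v$. Each $X_f$ with $f\in O_i$ is purified by $W_f\subseteq N_v$. Hence

$$
I(D_{c_i};N_v)=2\sum_{f\in O_i}H(X_f).
$$

Condition (2) now gives $I(K;N')_\eta=0$. Since $X_O$ is uncorrelated with $KP_v$, condition (3) gives

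$$
I(W_e;P_v\setminus W_e|K)_\eta=0\qquad\text{for all }e\in\mathrm{in}(v).
$$

*Step 2: splitting $K$ among the incoming links.* Let $\mathrm{in}(v)=\{e_1,\dots,e_k\}$. By Lemma 1, $K\cong X_{e_1}K'$, where $X_{e_1}$ is purified by $W_{e_1}$ and $K'$ is purified by $W_{e_2}\cdots W_{e_k}$.

Thus $K'$ is uncorrelated with $X_{e_1}W_{e_1}N'$. Also, $X_{e_1}$ is uncorrelated with $K'W_{e_2}\cdots W_{e_k}$, so

$$
I(W_{e_2};W_{e_3}\cdots W_{e_k}|K')=I(W_{e_2};W_{e_3}\cdots W_{e_k}|K)=0 .
$$

We can therefore apply Lemma 1 to $K'$, and continue in the same way. After $k$ steps, the remaining factor of $K$ is purified by the empty system. It is then in a pure state and can be dropped. For $k=0$, this is just the statement $I(K;N')_\eta=0$.

We obtain an isometry $U_v:X_{e_1}\cdots X_{e_k}\to K$ whose range contains the support of $\eta_K$, and each $X_{e_j}$ is purified by $W_{e_j}$. This proves (ii) for $v$.

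The isometries of treated nodes outside $D^-$ do not act on $K$. Hence the state in (i) also has the marginal $\eta_K$, and (i) extends to $v$. Once all nodes are treated, (i) says that $\omega$ is a network state. ∎

## IV. Admissible Network Analysis

We prove Theorem 1.

### A. Achievability proof

We use two known results.

**State splitting** [3]–[5]. Let $\psi_{AXR}$ be pure, and let the sender hold $A^nX^n$. Then $X^n$ can be moved to the receiver, with vanishing error on the global state, using $q=\frac12I(X;R)$ qubits and $H(X)-q$ EPR pairs per copy, up to an arbitrarily small excess rate.

**Edmonds' theorem** [21]. Let $g$ be a supermodular set function with $g(\emptyset)=0$. Suppose that a vector $x$ satisfies $\sum_{v\in\mathcal S}x_v\ge g(\mathcal S)$ for all $\mathcal S$. Then $x$ dominates a convex combination of the greedy vectors. The greedy vector of an ordering $v_1,v_2,\dots$ has the entries $g(\{v_1,\dots,v_i\})-g(\{v_1,\dots,v_{i-1}\})$.

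Suppose that (2)–(5) hold. By Proposition 1, $\omega$ is a network state. The nodes act in topological order. Node $u$ applies $U_u^{\otimes n}$ to the systems it has received, and moves each $X_{uv}^n$ to the child $v$.

If there are no errors, the global state at this stage consists of $n$ copies of a pure state with the same marginal on $A_uX_{\mathrm{out}(u)}$ as $\tau^u$. All other systems together thus play the role of $\bar X_{\mathrm{in}(u)}$.

Suppose that $u$ serves its children in the order $v_1,v_2,\dots$. By state splitting, the link to $v_i$ uses qubits at the rate

$$
\tfrac12I\big(X_{uv_i};\bar X_{\mathrm{in}(u)}X_{uv_1}\cdots X_{uv_{i-1}}\big)_{\tau^u} .
$$

This is half of the corresponding entry of a greedy vector of $g_u$, and it lies in $[0,H(X_{uv_i})]$. By strong subadditivity, the increments of $g_u$ grow with the set, so $g_u$ is supermodular.

By (4), (12) and Edmonds' theorem, time sharing between the orderings lets $u$ use $q_v$ qubits and $H(X_{uv})-q_v$ EPR pairs per copy for each child $v$, where

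$$
q_v\le Q_{uv}+\tfrac12R_{uv} .
$$

It remains to supply these resources. A feedback link, if present, is used at the start to distribute EPR pairs at rate $Q_{vu}$.

- If $q_v\le Q_{uv}$, the spare qubits distribute more EPR pairs. By (5) and (11), the available rate $E_{uv}+Q_{vu}+Q_{uv}-q_v$ is at least $H(X_{uv})-q_v$.
- If $q_v>Q_{uv}$, the excess qubits are teleported, using $2(q_v-Q_{uv})\le R_{uv}$ bits per copy. The total entanglement rate is then $H(X_{uv})-Q_{uv}$, which is at most $E_{uv}+Q_{vu}$.

The number of splitting steps does not depend on $n$. Their errors add, by the triangle inequality and monotonicity of the trace distance, so the total error vanishes. ∎

### B. Converse proof

We show that the fidelity decays exponentially when a condition fails. Repeating a code $m$ times preserves its rates and changes its fidelity to $F^m$. Hence a bound $F\le2^{-\gamma n}$ for all large $n$ holds for every $n$. A violated condition remains violated when the rates grow slightly, so this also excludes achievability.

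We use three standard facts.

*Typicality.* Let $\Pi$ project onto the eigenvalues of $\sigma^{\otimes n}$ between $2^{-n(H(\sigma)+\delta)}$ and $2^{-n(H(\sigma)-\delta)}$. Its rank is at most $2^{n(H(\sigma)+\delta)}$, and $\mathrm{Tr}[(1-\Pi)\sigma^{\otimes n}]$ decays exponentially.

*Overlaps.* Let $a$ and $b$ be bipartite vectors of norm at most one. If $a$ has Schmidt rank at most $r$, and all squared Schmidt coefficients of $b$ are at most $\lambda$, then

$$
|\langle a|b\rangle|\le\sqrt{r\lambda}. \tag{14}
$$

Combined with typicality, this shows the following. If a pure state $\phi$ has entanglement entropy larger than $s$, then mixtures of states of Schmidt rank at most $2^{ns}$ have exponentially small fidelity with $\phi^{\otimes n}$.

*Erasing a message.* If $M$ has dimension $d$ and $\pi_M$ is maximally mixed, then

$$
\rho_{MB}\le d^2\,\pi_M\otimes\rho_B . \tag{15}
$$

If $M$ is classical, the factor $d^2$ can be replaced by $d$.

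#### 1) Conditions (2) and (3)

Dilate all the channels of a code to isometries, so that node $v$ ends with $A_v^n$ and an environment $J_v$. The resulting pure state $\psi$ is a network state for the outputs $A_v^nJ_v$. To see this, ignore the rates and make three changes, none of which affects $\psi$.

- Each leaf with a feedback link is simulated by its neighbor, which then hands it the final registers.
- Each pre-shared state is prepared at the tail of the forward link and sent along it.
- Each node waits for all its inputs before acting. This is possible because the forward graph is acyclic.

All the triples (13) therefore split in $\psi$. If $\omega$ violates (2) or (3), then by Lemma 3 one of these triples has positive conditional mutual information in $\omega$. The next lemma completes this case.

**Lemma 4.** *Let $\omega_{STKZ}$ be pure, with $I(S;T|K)_\omega>0$. There is $\gamma>0$, depending only on $\omega$, with the following property. Let $\psi$ be a pure state on $\tilde S\tilde T\tilde K\tilde Z$, where $\tilde B=B^nJ_B$, in which $(\tilde S,\tilde T\,|\,\tilde K)$ splits. Then*

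$$
F=\big\|\langle\omega^{\otimes n}|\psi\rangle\big\|^2\le2^{-\gamma n}.
$$

The idea is that a large overlap would leave the environments in a state that violates strong subadditivity.

*Proof.* Put $\delta=I(S;T|K)_\omega/9$. For $B\in\{SK,TK,K,Z\}$, let $\Pi_B$ be the $\delta$-typical projector of $\omega_B^{\otimes\ell}$. Choose $\gamma\in(0,\delta/2]$ such that, for all large $\ell$ and all four sets $B$,

$$
\|(1-\Pi_B)|\omega\rangle^{\otimes\ell}\|\le2^{-\gamma\ell}.
$$

Suppose that $F>2^{-\gamma n}$ for some $n$ and $\psi$. We fix these, put $\ell=nm$, and let $m\to\infty$.

Since the triple splits, $\psi\cong\psi^1_{\tilde SK_1Z_1}\otimes\psi^2_{\tilde TK_2Z_2}$. Decompose $|\psi\rangle^{\otimes m}$ according to the eigenspaces of its marginals on $K_1^m$, $K_2^m$, $Z_1^m$ and $Z_2^m$. The number of components is polynomial in $m$. Hence one component $\chi$, of norm at most one, satisfies

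$$
\langle\omega^{\otimes\ell}|\chi\rangle=\kappa|\xi\rangle,\qquad\kappa\ge2^{-\gamma\ell/2}/\mathrm{poly}(m),
$$

where $\xi$ is a unit vector on the environments.

Let $2^{-a_1},2^{-a_2},2^{-b_1},2^{-b_2}$ be the four eigenvalues that define $\chi$, in the order above. The exponents are $O(m)$. The vector $\chi$ is still a product of two factors, and an eigenspace with eigenvalue $2^{-a}$ has dimension at most $2^a$. Therefore:

- the Schmidt rank of $\chi$ is at most $2^{b_1+a_2}$ across the cut $SK|TZ$, and at most $2^{a_1+b_2}$ across the cut $TK|SZ$;
- the marginals of $\chi$ are at most $2^{-a_1-a_2}$ on the $K$ part and at most $2^{-b_1-b_2}$ on the $Z$ part. This is because projecting other systems can only decrease a marginal.

We now turn these four bounds into bounds on the entropies of $\xi$. Write $\xi_B$ for its marginal on the environments of $B$. For any projector $\Lambda$ on those environments,

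$$
\kappa\langle\xi|\Lambda|\xi\rangle=\langle\omega^{\otimes\ell}\otimes\Lambda\xi|\chi\rangle\le2^{-\gamma\ell}+\big|\langle\Pi_B\omega^{\otimes\ell}\otimes\Lambda\xi|\chi\rangle\big| . \tag{16}
$$

First, suppose that $\chi$ has Schmidt rank at most $2^s$ across the cut defined by $B$. Put $t=s-\ell(H(B)_\omega-2\delta)$, and let $\Lambda$ project onto the eigenvalues of $\xi_B$ below $2^{-t}$. The squared Schmidt coefficients of $\Pi_B\omega^{\otimes\ell}\otimes\Lambda\xi$ are at most $2^{-s-\ell\delta}$. By (14), the last term in (16) is at most $2^{-\ell\delta/2}$. Thus

$$
p:=\langle\xi|\Lambda|\xi\rangle\le2\cdot2^{-\gamma\ell}/\kappa\to0 .
$$

The projector $1-\Lambda$ has rank at most $2^t$, and the environments have dimension $2^{O(m)}$. So $H(\xi_B)\le1+t+p\cdot O(m)$, that is,

$$
H(\xi_B)\le s-\ell H(B)_\omega+2\ell\delta+o(m). \tag{17}
$$

Second, suppose that the marginal of $\chi$ on the $B$ part is at most $2^{-s}$. Put $t=s-\ell(H(B)_\omega+2\delta)$, and let $\Lambda$ project onto the eigenvalues of $\xi_B$ above $2^{-t}$. Then $\Pi_B\omega^{\otimes\ell}\otimes\Lambda\xi$ has Schmidt rank at most $2^{s-\ell\delta}$. By (14) and (16), again $p=\langle\xi|\Lambda|\xi\rangle\to0$. So $H(\xi_B)\ge(1-p)t$, that is,

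$$
H(\xi_B)\ge s-\ell H(B)_\omega-2\ell\delta-o(m). \tag{18}
$$

Apply (17) to $SK$ and $TK$, and (18) to $K$ and $Z$. The numbers $a_i$ and $b_i$ cancel, leaving

$$
H(\xi_{SK})+H(\xi_{TK})-H(\xi_K)-H(\xi_Z)\le-\ell I(S;T|K)_\omega+8\ell\delta+o(m)=-\ell\delta+o(m).
$$

Since $\xi$ is pure, the left-hand side is $I(S;T|K)_\xi\ge0$. This is a contradiction for large $m$. ∎

#### 2) Condition (4)

Fix $u$ and $\mathcal S$. Let $r$ be the left-hand side of (4), and let $B_1,\dots,B_k$ be the sets $P_u$ and $D_v$, $v\in\mathcal S$. The right-hand side of (4) is $I(B_1:\cdots:B_k)_\omega$.

As above, a leaf can be simulated by its neighbor. We may thus assume that there are no feedback links other than those from $\mathcal S$ to $u$. This changes only rates that do not appear in $r$.

Replace every message on the links $u\to v$, $v\in\mathcal S$, by a maximally mixed state. By (15), the new output $\widetilde\rho$ satisfies $\widehat\rho\le2^{nr}\widetilde\rho$.

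Consider the ancestor sets of $B_1,\dots,B_k$ after these links are deleted. For $v\in\mathcal S$, the set $W_{uv}$ contains $u$, $P_u$, and all the other sets $D_{v'}$. By Lemma 2(a), the ancestor sets are pairwise disjoint, and that of $D_v$ does not contain $u$. That of $P_u$ does not contain $u$ either, since $P_u\cap D_u=\emptyset$.

It follows that no remaining link enters any of these ancestor sets, and no edge joins two of them. Each set therefore produces its output by acting on its own shares of entanglement, and these shares are independent across the sets. Hence

$$
\widehat\rho_{B_1^n\cdots B_k^n}\le2^{nr}\,\sigma_1\otimes\cdots\otimes\sigma_k
$$

for some states $\sigma_i$.

Let $\Lambda_i$ project onto the eigenvalues of $\sigma_i$ that are at most $2^{-n(H(B_i)-2\delta)}$. Its complement has rank at most $2^{n(H(B_i)-2\delta)}$. By typicality, $\mathrm{Tr}[(1-\Lambda_i)\omega_{B_i}^{\otimes n}]$ is exponentially small, uniformly in $\sigma_i$.

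Let $\Lambda=\bigotimes_i\Lambda_i$, and let $\Pi$ be the $\delta$-typical projector of $\omega_{B_1\cdots B_k}^{\otimes n}$. Then

$$
\sqrt F\le\sqrt{\mathrm{Tr}[\Pi\Lambda\widehat\rho\Lambda]}+\|(1-\Lambda\Pi)|\omega\rangle^{\otimes n}\| .
$$

The second term is exponentially small. For the first,

$$
\mathrm{Tr}[\Pi\Lambda\widehat\rho\Lambda]\le2^{-n[I(B_1:\cdots:B_k)_\omega-r-(2k+1)\delta]} .
$$

If (4) fails, a small $\delta$ gives exponential decay of $F$.

#### 3) Condition (5)

We may assume that (2) and (3) hold, so that $\omega$ is a network state. Fix a forward link $e=(u\to v)$, and remove the feedback links on all other edges as before.

After $e$ is deleted, the ancestor sets of $W_e$ and $D_v$ are disjoint, by Lemma 2(a). The edge $\{u,v\}$ is the only edge between them, and no link on another edge enters either of them. Their outputs thus arise from a two-party protocol that uses only the resources of this edge.

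Local operations and classical messages do not increase the Schmidt rank in any branch of the protocol. A quantum message multiplies it by at most the dimension of the message. Hence the output on $W_eD_v$ is a mixture of states of Schmidt rank at most $2^{n(Q_{uv}+Q_{vu}+E_{uv})}$.

By (9), local channels on $W_e$ and $D_v$ map $\omega$ to the pure state $\phi^e$. By (11), its entanglement entropy is $\frac12I(W_e;D_v)_\omega$. Apply these channels to all $n$ copies. This does not decrease the fidelity and preserves the bound on the Schmidt ranks. If (5) fails, the consequence of (14) stated above gives exponential decay.

This completes the proof of Theorem 1. ∎

## V. Tree Analysis

*Proof of Corollary 1.* A node with at least two parents is not a leaf, so it has no link to any parent. Taking $\mathcal S$ in (6) to be the set of parents therefore gives the condition

$$
\text{for every }v,\text{ the branches }B_{vu}\text{ of its parents }u\text{ are in a product state.} \tag{19}
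$$

A network state satisfies (19), since these branches have disjoint sets of ancestors.

Conversely, assume (19), and use induction on the size of the tree. Let $v$ be a node without children. Then $A_v$ purifies a product state, so

$$
A_v\cong\bigotimes_uX_{uv},\qquad \omega\cong\bigotimes_u\omega^u ,
$$

where $\omega^u$ is a pure state of $B_{vu}X_{uv}$. Regard $X_{uv}$ as part of the output of $u$. Then $\omega^u$ satisfies (19) on the smaller tree $B_{vu}$, because its parent branches are obtained by local operations from those of $\omega$. By induction, each $\omega^u$ is a network state, and hence so is $\omega$. By Proposition 1, (19) is equivalent to (2) and (3).

Now let $\omega$ be a network state. Each branch at $v$ is connected to the rest by a single forward link. Hence $\omega\cong\tau^v$, with $B_{vu}\cong\bar X_{uv}$ for the parents $u$ and $B_{vc}\cong X_{vc}$ for the children $c$. By (11), condition (5) becomes (7). By (12) and (19), condition (4) becomes (6) for the sets $\mathcal S$ that contain all the parents of $v$.

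Removing parents from $\mathcal S$ cannot increase the right-hand side of (6). It leaves the left-hand side unchanged, unless $v$ is a leaf, in which case (6) is trivial. So the remaining inequalities follow. ∎

*Proof of Corollary 2.* Treat $A_0$ as the output of an additional Node 0, with a link to Node 1 of qubit rate $\log\dim A_0$. Every code with a passive reference is a code for this path, so the converse follows from Corollary 1.

In the scheme of Section IV-A, Node 0 may send its link system uncompressed and then do nothing. This is exactly the initial condition with a passive reference. Conditions (6) and (7) for the remaining links are the stated inequalities. ∎

## VI. Analysis of the Remaining Networks

We prove Theorem 2. It suffices to find a tuple $\mathbf r$ of nonnegative rates that is achievable for $\omega$ and not for $\omega'$. Indeed, capacity regions are closed and are preserved under increasing the rates, so we can then add a small constant to every rate.

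Definition 2 allows a rate $\delta$ even on resources whose rate in $\mathbf r$ is zero. To remove these resources, replace the corresponding messages and shares of entanglement by maximally mixed states. By (15), the fidelity decreases by a factor of at most $2^{O(\delta n)}$. It is therefore enough to prove that the resulting *reduced codes* have fidelity at most $2^{-\gamma n}$ with $\omega'^{\otimes n}$, for large $n$, where $\gamma>0$ does not depend on $\delta$.

A network that is not admissible falls into one of two cases.

- **Case A.** It contains a triangle, or a cycle of one-way edges with at most three sinks.
- **Case B.** It contains a path $a,b,c,d$ of four distinct nodes whose middle edge is two-way.

Indeed, a two-way edge without a leaf endpoint lies on a triangle or in the middle of such a path. If there is no such edge, all cycles consist of one-way edges. Below, all unspecified rates are zero and all unspecified outputs are trivial.

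### A. A cycle with at most three sinks

Choose three terminals on the cycle, including all its sinks. Let $\omega$ consist of one EPR pair between every two terminals, and let $\omega'$ consist of two GHZ states on the terminals. This is the well-known pair of states from [22]. In both states, each terminal has entropy 2, so all marginal entropies agree.

Set $E=1$ on each edge of the cycle. Set $Q=1$ on each link of the cycle that leaves a non-terminal node.

An arc between two terminals has no interior sink. It therefore contains an edge such that all other edges of the arc point away from it. The two halves of the EPR pair on this edge can be forwarded to the terminals. Hence the tuple is achievable for $\omega$.

In a reduced code, the terminals send nothing. The three arcs act as independent bipartite sources. Measure the outputs in the computational basis, with $d=4^n$ outcomes per terminal. The quantum Finner inequality [14] states that, for local measurements on three independent bipartite sources,

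$$
p(x,y,z)\le\sqrt{p_1(x)p_2(y)p_3(z)},
$$

where $p_1,p_2,p_3$ are the marginals. By monotonicity of the fidelity and Hölder's inequality,

$$
\sqrt F\le\sum_x\sqrt{p(x,x,x)/d}\le d^{-1/2}\sum_x\big(p_1(x)p_2(x)p_3(x)\big)^{1/4}\le d^{-1/4}.
$$

Thus $F\le2^{-n}$. Exponential bounds for GHZ states in this setting were given earlier in [15].

### B. An interior two-way edge

We use the fact that a weak interaction creates entanglement much faster on suitably entangled inputs than on product inputs [23]. Let $\Phi$ be an EPR pair, and define

$$
G_\theta=e^{i\theta\,\sigma_z\otimes\sigma_z},\qquad|\omega_\theta\rangle=(G_\theta)_{bc}\,|\Phi\rangle_{ab}|\Phi\rangle_{cd},\qquad h(\theta)=H_2(\sin^2\theta),
$$

where $H_2$ is the binary entropy. In $\omega_\theta$, each node has entropy 1, $H(ac)=H(ad)=2$, and $H(ab)=h(\theta)$.

For an integer $k$, choose $\theta\in(0,\pi/4]$ with $h(\theta)=1/k$. Then

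$$
\omega=\omega_{\pi/4}\otimes\omega_0^{\otimes(k-1)}\qquad\text{and}\qquad\omega'=\omega_\theta^{\otimes k}
$$

have the same marginal entropies. Since $h(\theta)=o(\theta)$ as $\theta\to0$ and $h'(\pi/8)>0$, we can fix $k$ so large that

$$
h(\pi/8+\theta)-h(\pi/8)>3/k . \tag{20}
$$

Set $E_{ab}=E_{cd}=k$ and $Q_{bc}=Q_{cb}=1$. This tuple is achievable for $\omega$: node $b$ sends one qubit to $c$, who applies $G_{\pi/4}$ and returns it.

Consider a reduced code for $\omega'$, with $\delta\le1/2$, and put $m=kn$. Nodes $a$ and $d$ do not communicate, so we may let them act first. Dilate all channels, and assign the environments of $a$ and $d$ to $b$ and $c$, respectively.

Let $\alpha_a$ and $\alpha_d$ be the output states of $a$ and $d$. Their purifications are isometrically equivalent to $\sqrt{2^m\alpha_a}\,|\Phi\rangle^{\otimes m}$ and $\sqrt{2^m\alpha_d}\,|\Phi\rangle^{\otimes m}$. Nodes $b$ and $c$ then apply an isometry $U$ to the purifying systems. They exchange at most $3n$ qubits, so $U$ is a sum of at most $2^{3n}$ product operators.

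Fix $\epsilon>0$. Let $\Lambda_a$ project onto the eigenvalues of $\alpha_a$ that are at most $2^{-m(1-\epsilon)}$, and define $\Lambda_d$ likewise. Their complements have rank at most $2^{m(1-\epsilon)}$, and the desired marginals of $a$ and $d$ are maximally mixed. So inserting $\Lambda_a\Lambda_d$ changes $\sqrt F$ by at most $2\cdot2^{-\epsilon m/2}$.

Move the operators $\Lambda_a\sqrt{2^m\alpha_a}$ and $\Lambda_d\sqrt{2^m\alpha_d}$ to the other halves of the EPR pairs by transposition, and combine them with $U$. The result is an operator $L$ with $\|L\|\le2^{\epsilon m}$, which is still a sum of at most $2^{3n}$ product operators. For any orthonormal basis $\{\beta_z\}$ of the $2m$ qubits of $b$ and $c$,

$$
\sqrt F\le2\cdot2^{-\epsilon m/2}+4^{-m}\sum_z\big\|\langle G_\theta^{\otimes m}\beta_z|\,L\,|\beta_z\rangle\big\| , \tag{21}
$$

where the norm is taken on the environments.

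Take the $\beta_z$ to be products of the four states $G_{\pi/8}|\pm,\pm\rangle$. Up to local unitaries, $\beta_z$ consists of $m$ copies of a state with entanglement entropy $h(\pi/8)$. Similarly, $G_\theta^{\otimes m}\beta_z$ consists of $m$ copies of a state with entanglement entropy $h(\pi/8+\theta)$. By (20), we can choose $s$ with

$$
h(\pi/8)<s<h(\pi/8+\theta)-3/k .
$$

By typicality, $\beta_z$ is exponentially close to a vector of Schmidt rank at most $2^{ms}$. The operator $L$ maps that vector to one of Schmidt rank at most $2^{m(s+3/k)}$. After the environments are traced out, we have a mixture of states with at most this Schmidt rank, so the consequence of (14) applies.

Each norm in (21) is therefore at most $2^{\epsilon m}\,2^{-\gamma'm}$ for large $m$, where $\gamma'>0$ does not depend on $\epsilon$, $\delta$ or $z$. Choosing $\epsilon=\gamma'/2$ gives exponential decay of $F$. This completes the proof of Theorem 2. ∎

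## VII. Summary and Discussion

### A. Summary

For pure desired states, the cascade formula of [1] extends to every admissible network, with bits as a third resource and with an exponential strong converse. In these networks, any state that can be simulated approximately is exactly a composition of one isometry per node. State splitting of the link systems, with time sharing, is then optimal. In every other network, the marginal entropies do not determine the region.

### B. Scope and open problems

Theorem 2 excludes formulas in terms of the marginal entropies. It does not exclude single-letter formulas with auxiliary systems, and the capacity regions of the non-admissible networks are not determined here. The smallest open cases are the triangle and the four-node path with a two-way middle edge.

We have not treated mixed desired states without a reference, or the classical side information in the broadcast model of [1]. We have also made no attempt to optimize the exponent $\gamma$.
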